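\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\twonorm}[1]{\lVert #1\rVert_2}
\newcommand{\fnorm}[1]{\lVert #1\rVert_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offd}{offd}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cum}{cum}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
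\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Population clustering with unequal noise levels: a minimax analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to partition $n$ individuals, described by $p$ features of average quality $\gamma$, into two sub-gaussian populations with noise levels $\sigma\le\tau$. Known guarantees for semidefinite and spectral methods charge both populations the larger level, and ask for a data size $np\gtrsim\tau^4/\gamma^2$. We ask which level really sets the data size. We determine the minimax misclassification rate when each individual has its own unknown covariance, the quieter population is at least half of the sample, and $\tau^2/\sigma^2\le n^{1/3}$. Once the centers are separated on the scale $\tau$, partial recovery needs only $np\gtrsim\sigma^4/\gamma^2$. For exact recovery, the critical data size is $\sigma^2\tau^2\log n/\gamma^2$. Both thresholds are attained in polynomial time. Between them lies a window in which no estimator has exponentially small error. There the optimal rate is $(\log s^2)/s^2$, where $s^2$ is the signal-to-noise ratio of the quieter population. A semidefinite program on screened data attains the rate $1/s$, and we prove a low-degree lower bound of that order, up to a power of the degree. If the noisier population has a single covariance matrix, the window disappears and the error decays exponentially in $s^2$.
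\end{abstract}

\section{Introduction}\label{sec:intro}

A sample of $n$ individuals comes from two populations $\CC_1$ and $\CC_2$. For each individual we record $p$ markers, and we wish to recover the populations from the resulting data matrix $X\in\R^{n\times p}$. The population centers $\mu^{(1)},\mu^{(2)}\in\R^p$ are at distance about $\Delta$, so that $\gamma=\Delta^2/p$ measures the quality of a typical marker. The case of interest is $p\gg n$, and the cost of the experiment is the data size $np$.

Zhou~\cite{Zhou23} analyzes a max-cut semidefinite program (SDP) on the centered Gram matrix, and allows the two populations to have different covariances. Suppose these have operator norms $\sigma^2\le\tau^2$. The guarantees in~\cite{Zhou23} are stated through the signal-to-noise ratio (SNR)
\begin{equation}\label{eq:old}
s_{\rm old}^2=\frac{\Delta^2}{\tau^2}\wedge\frac{np\gamma^2}{\tau^4}.
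\end{equation}
A global analysis based on Grothendieck's inequality gives an error rate $O(1/s_{\rm old})$. A local analysis~\cite{Zhou24} improves this to $\exp(-cs_{\rm old}^2)$. The smaller level $\sigma$ does not appear in~\eqref{eq:old}. A difference between the two covariances enters only as a source of bias, which is limited by a condition (A2) on their traces.

This leads to our question. \emph{When one population is quieter than the other, which noise level determines the data size?}

\noindent{\bf Signal-to-noise ratios.}
Put
\begin{equation}\label{eq:snr}
\kappa=\frac{\tau^2}{\sigma^2},\qquad
s^2=\frac{n\Delta^4}{\sigma^2(\sigma^2p+n\Delta^2)}
\asymp\frac{\Delta^2}{\sigma^2}\wedge\frac{np\gamma^2}{\sigma^4}.
\end{equation}
Thus $s^2$ is~\eqref{eq:old} computed at the quieter level, and $s_{\rm old}^2\asymp s^2/\kappa^2$ in high dimension. Apart from an unavoidable term $\exp(-\Theta(\Delta^2/\tau^2))$, we find the following error rates for large $\kappa$.

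\begin{center}
\begin{tabular}{lccc}
\hline
 & $s^2\lesssim1$ & $1\lesssim s^2\lesssim\kappa\log\kappa$ & $s^2\gtrsim\kappa\log\kappa$\\ \hline
minimax & $\Theta(1)$ & $\Theta((\log s^2)/s^2)$ & $\exp(-\Theta(s^2/\kappa))$\\
our polynomial-time estimator & & $O(1/s)$ & $\exp(-\Omega(s^2/\kappa))$\\ \hline
\end{tabular}
\end{center}

In high dimension, the bounds based on~\eqref{eq:old} are vacuous until $s^2\gtrsim\kappa^2$.

The reason for the middle column is as follows. A member of the noisy population is exposed by its distances and inner products, unless it imitates the quiet population. The hardest case is that only a small fraction $\eta$ do so. The others are recognized at once, but they say little about the location of their center. The imitators then form a small hidden cluster. Exhaustive search finds it if $\eta\gtrsim(\log s^2)/s^2$, and an SDP finds it if $\eta\gtrsim1/s$. In the last column, the exposed individuals locate their center well enough to reveal the imitators.

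\subsection{Contributions}

(a) We determine the minimax rate up to constants, in front and in the exponents (Theorem~\ref{thm:minimax}).
(b) We give a polynomial-time estimator that reaches the thresholds for partial and for exact recovery, with no condition on the traces (Theorem~\ref{thm:poly} and Corollary~\ref{cor:size}).
(c) We give evidence that the rate $1/s$ of a global analysis is, in the middle window, close to the limit of efficient estimators (Theorem~\ref{thm:lowdeg}).
(d) For the two-group model of~\cite{Zhou23}, we show that the optimal exponent is~\eqref{eq:old} with $\tau^4$ replaced by $\sigma^4$ (Theorem~\ref{thm:hom}).

\subsection{Notation and organization}

We write $\twonorm{\cdot}$ for the Euclidean and operator norms, $\fnorm{\cdot}$ for the Frobenius norm, and $\norm{B}_{\infty\to1}=\max\{u^TBv:\norm{u}_\infty,\norm{v}_\infty\le1\}$. The matrix $\offd(B)$ is $B$ with its diagonal set to zero. We write $B_{I\times J}$ for a submatrix, $X_I$ for the rows of $X$ in $I$, and $\one_I$ for the indicator vector of $I$. For a random variable $\xi$, $\norm{\xi}_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. Positive constants $c,C,n_0,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on the numbers $w$ and $C_0$ of Definition~\ref{def:model}.

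Section~\ref{sec:theory} states the results. Section~\ref{sec:sdp} gives the SDP estimator and its global analysis. Section~\ref{sec:upper} completes the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Concentration estimates are proved in the appendices.

\section{Theory}\label{sec:theory}

We use the data generative process of~\cite[Definition 2.3]{Zhou23}, with a separate noise bound for each population.

\begin{definition}[Two noise levels]\label{def:model}
Fix $w\in(0,1/3]$ and $C_0\ge2$. The class $\cP=\cP(n,p,\Delta,\sigma,\tau)$ consists of the models
\[
X_i=\mu^{(g)}+\Z_i,\qquad \Z_i=H_iW_i,\qquad i\in\CC_g,\quad g=1,2,
\]
with the following properties.
\begin{enumerate}
\item The sets $\CC_1,\CC_2$ partition $[n]$, and their sizes satisfy $wn\le n_2\le n_1$.
\item $\Delta\le\twonorm{\mu^{(1)}-\mu^{(2)}}\le2\Delta$.
\item All coordinates of $W_1,\dots,W_n$ are independent, with mean zero, variance one and $\psi_2$ norm at most $C_0$.
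\item The $H_i$ are deterministic matrices with $p$ rows. They satisfy $\twonorm{H_i}\le\sigma$ for $i\in\CC_1$ and $\twonorm{H_i}\le\tau$ for $i\in\CC_2$.
\end{enumerate}
The subclass in which $\Sigma_i:=H_iH_i^T$ is the same for all $i\in\CC_2$ is denoted by $\cP_0$.
\end{definition}

We call the members of $\CC_1$ \emph{quiet} and those of $\CC_2$ \emph{noisy}. An estimator returns a set $\hC_1\subset[n]$. It may use $\Delta,\sigma,\tau$, but not the centers, the cluster sizes or the $H_i$. Its number of errors, and the minimax risk, are
\[
\err(\hC_1)=\min_{g=1,2}|\hC_1\triangle\CC_g|,\qquad
\cR(\cP)=\inf_{\hC_1}\sup_{\cP}\frac{\E\err(\hC_1)}{n}.
\]

\subsection{Main results}

Throughout the paper we assume

\noindent{\bf (A)} $n\ge n_0$ and $1\le\kappa\le n^{1/3}$.

There is no condition on $p$. Let $\epsilon_n$ denote a quantity of the form $C\exp(-cn^{1/6})$, and put
\[
\Phi_a(\theta)=e^{-a\Delta^2/\tau^2}+\big(\theta\wedge e^{-as^2/\kappa}\big),
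\qquad \delta_s=\frac{\log(e+s^2)}{1+s^2}.
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
We have $\;c\,\Phi_C(\delta_s)\le\cR(\cP)\le C\,\Phi_c(\delta_s)+\epsilon_n$.
\end{theorem}

\begin{theorem}[Polynomial time]\label{thm:poly}
There is a polynomial-time estimator such that, for every model in $\cP$,
\[
\E\err(\hC_1)/n\le C\,\Phi_c(1/s)+\epsilon_n .
\]
\end{theorem}

\begin{corollary}[Data size]\label{cor:size}
Let $n\to\infty$.
\begin{enumerate}
\item $\cR(\cP)\to0$ if and only if $p\gamma/\tau^2\to\infty$ and $np\gamma^2/\sigma^4\to\infty$.
\item Let $\Delta_*^2=\tau^2\log n+\sigma\tau\sqrt{p\log n/n}$. If $\Delta^2\ge C\Delta_*^2$, the partition can be recovered exactly with probability tending to one. If $\Delta^2\le c\Delta_*^2$, every estimator makes at least $\sqrt n$ errors in expectation on some model in $\cP$.
\end{enumerate}
The positive statements hold for a polynomial-time estimator.
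\end{corollary}

The next theorem concerns the gap between $\delta_s$ and $1/s$. It uses the squared loss for the label vector $y=\one_{\CC_2}$, as is customary for polynomial estimators.

\begin{theorem}[Low-degree lower bound]\label{thm:lowdeg}
Let $d\ge1$ and $\zeta=(d+1)^{-8}/6$. Suppose $\Delta\ge\tau$ and $1\le s^2\le\zeta^2\kappa$. There is a prior on models with Gaussian noise, which gives $\cP$ mass at least $1-2e^{-n/16}$, such that all polynomials $f_1,\dots,f_n$ of degree at most $d$ satisfy
\[
\frac1n\sum_{i=1}^n\E\big(f_i(X)-y_i\big)^2\ge\frac{\zeta}{14\,s}.
\]
\end{theorem}

\begin{theorem}[Two-group model]\label{thm:hom}
Let $s_0^2=(\Delta^2/\tau^2)\wedge(np\gamma^2/\sigma^4)$. Then
\[
c\,e^{-Cs_0^2}\le\cR(\cP_0)\le C\,e^{-cs_0^2}+\epsilon_n ,
\]
and the upper bound is attained in polynomial time.
\end{theorem}

\noindent{\bf Discussions.}
Take $\kappa=n^{1/3}$, $\Delta=\tau\log n$, and $p$ such that $s\asymp n^{1/8}$. Then $s_{\rm old}\to0$, so~\eqref{eq:old} gives no guarantee. The minimax risk over $\cP$ is $n^{-1/4+o(1)}$. Our SDP has risk $O(n^{-1/8})$, and polynomials of degree $\log^2n$ have squared error at least $n^{-1/8-o(1)}$. Over $\cP_0$, the same parameters allow exact recovery. The polynomial window is therefore caused by heterogeneity \emph{within} the noisy population. Theorem~\ref{thm:lowdeg} is evidence of computational hardness; it is not a lower bound for all polynomial-time algorithms.

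\subsection{Related work}

The use of Grothendieck's inequality on the noise is due to Gu\'edon and Vershynin~\cite{GV16}, and Zhou~\cite{Zhou23} brought it to population clustering. Exponential rates for SDPs are proved in~\cite{FC18,GV19,Zhou24}. The exponent of Giraud and Verzelen~\cite{GV19} involves the largest operator norm and the largest Frobenius norm of the covariances. It adapts to low effective rank, but its worst case over $\cP_0$ is~\eqref{eq:old}. Unequal traces are handled by debiasing in~\cite{Royer17,GV19}, by a balance constraint in~\cite{Zhou24}, and by deleting the diagonal in~\cite{AFW22}. In all these works, as in the heterogeneous model of~\cite{Qing26}, the noise is measured by a bound common to both populations. Ndaoud~\cite{Nda22} found the sharp exponent for equal isotropic Gaussian noise, which corresponds to $\kappa=1$. We know of no earlier minimax rate that separates the two levels.

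Several ingredients below are borrowed. Separating components of different radii by distances goes back to Arora and Kannan~\cite{AK01}. Unknown individual variances have been studied in mean estimation~\cite{LY20}. Our centering is the U-centering of Sz\'ekely and Rizzo~\cite{SR14}. Our exhaustive search is in the spirit of resilience~\cite{SCV18}, and our refinement is a variant of the Lloyd iterations in~\cite{LZ16,Nda22}. The gap between $\delta_s$ and $1/s$ is that of the planted submatrix problem~\cite{MW15}. We establish it with the cumulant method of Schramm and Wein~\cite{SW22}, which was applied to mixtures with many clusters in~\cite{EGV24}. Here the gap occurs with two clusters of comparable size.

\section{The estimator and its global analysis}\label{sec:sdp}

In Sections~\ref{sec:sdp} and~\ref{sec:upper} and in the appendices we assume $\Delta\ge\tau$. An event is \emph{likely} if it fails with probability at most $\epsilon_n$. Put
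\[
\rho^2=\sigma^2p+n\Delta^2,\qquad \nu=\sigma\rho,\qquad V_i=\tr\Sigma_i,\qquad \Gamma_{ij}=\tr(\Sigma_i\Sigma_j).
\]
We will use the following relations without comment:
\[
\sqrt n\,\tau\le\sqrt n\,\Delta\le\rho,\qquad \nu\sqrt n=n\Delta^2/s,\qquad
\Gamma_{ij}\le\twonorm{H_i}^2V_j,\qquad V_i\le\rho^2\ \text{ for } i\in\CC_1 .
\]
All our estimators are translation invariant, so in the analysis we take $\mu^{(1)}=0$. Write $\mu=\mu^{(2)}$, $\Delta_0=\twonorm{\mu}\in[\Delta,2\Delta]$ and $b_i=\ip{\Z_i,\mu}$. Then, for $i\ne j$,
\begin{equation}\label{eq:F}
\ip{X_i,X_j}=\Delta_0^2y_iy_j+F_{ij},\qquad F=\offd\big(\Z\Z^T+yb^T+by^T\big).
\end{equation}

\subsection{Screening}

The variance $\Gamma_{ij}$ of $\ip{\Z_i,\Z_j}$ may be as large as $\tau^4p$. We apply two screens, and neither removes a quiet individual. The first lowers this variance to $O(\tau^2\rho^2)$. The second lowers it, on average, to nearly $\sigma^2\rho^2$.

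For the first screen, define the observable sets $U_r$ and the deterministic sets $T_r$ by
\[
U_r=\{i:\min_{j\ne i}\twonorm{X_i-X_j}\le r\rho\},\qquad T_r=\{i:V_i\le r^2\rho^2\}.
\]
Let $\omega(T)^2=n\Delta^2\tau^2+\max_{i\in T,\,j\ne i}\Gamma_{ij}$. Then $\omega(T_3)^2\le\omega(T_5)^2\le26\tau^2\rho^2$.

\begin{lemma}\label{lem:basic}
The following are likely.
\begin{enumerate}
\item[(a)] $\CC_1\subset U_2\subset T_3\subset U_4\subset T_5$.
\item[(b)] $\twonorm{F_{T\times[n]}}\le C\sqrt n\,\omega(T)$ for $T\in\{T_3,T_5\}$.
\item[(c)] $\twonorm{F_{\CC_1\times T_5}}\le C\nu\sqrt n$ and $\twonorm{X_{T_5}}\le C\rho$.
\end{enumerate}
\end{lemma}

The second screen depends on an integer $k$, the order of the number of errors we aim for. Let $L=\log(en/k)$. We call $k$ \emph{admissible} if
\[
\sqrt n\le k\le n/100\qquad\text{and}\qquad L\le c_1\Delta^2/\tau^2,
\]
where $c_1$ is a sufficiently small constant. For distinct $i,a\in U_4$ let
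\[
D_k(i,a)=\min_{t\in\R}\ \max_{J\subset U_4\setminus\{i,a\},\,|J|\le k}\ \sum_{j\in J}\big(\ip{X_i-X_a,X_j}-t\big)^2 .
\]
The maximum is found by sorting and is convex in $t$, so $D_k$ is easy to compute.

\begin{lemma}\label{lem:screen}
Let $k$ be admissible. The following are likely.
\begin{enumerate}
\item[(a)] $D_k(i,a)\le C_1kL\nu^2$ for all distinct $i,a\in\CC_1$.
\item[(b)] If $T\in\{T_3,T_5\}$ is contained in $U_4$, then $\sum_{j\in J}\Gamma_{ij}\le C\big(D_k(i,a)+k\nu^2\big)$ for all distinct $i,a\in T$ and all $J\subset T\setminus\{i\}$ with $|J|\le k$.
\end{enumerate}
\end{lemma}

We keep the individuals in
\begin{equation}\label{eq:U}
U=\{i\in U_2: D_k(i,a)\le C_1kL\nu^2\text{ for some }a\in U_2\setminus\{i\}\}.
\end{equation}
By the two lemmas it is likely that $\CC_1\subset U\subset T^*$, where
\[
T^*=\Big\{i\in T_3:\ \sum_{j\in J}\Gamma_{ij}\le C_2kL\nu^2\text{ for all }J\subset T_3\setminus\{i\}\text{ with }|J|\le k\Big\}.
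\]
The set $T^*$ is deterministic. We can therefore bound the noise on $U$ without conditioning on the outcome of the screens. Fix $\ve=10^{-4}$.

\begin{lemma}[Local cut norm]\label{lem:cut}
Let $k$ be admissible with $k\ge C_3n/s$. It is likely that
\[
|u^TFv|\le16\ve\Delta^2\,(|I|\vee k)(|J|\vee k)
\]
for all $I,J\subset T^*$ and all $u,v\in[-1,1]^n$ supported in $I$ and $J$ respectively.
\end{lemma}

\subsection{The semidefinite program}

Let $\bar n=|U|$ and $P=I_{\bar n}-\one\one^T/\bar n$. Vectors and matrices in the rest of this section are indexed by $U$. Centering the data would spread the traces $V_i$ over the off-diagonal entries of the Gram matrix; this is the origin of (A2) in~\cite{Zhou23}. We center the off-diagonal entries instead. Let $r_i=\sum_{j\in U\setminus\{i\}}\ip{X_i,X_j}$, and set
\begin{equation}\label{eq:A}
\alpha_i=\frac{r_i}{\bar n-2}-\frac{\sum_{j}r_j}{2(\bar n-1)(\bar n-2)},\qquad
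A_{ij}=\ip{X_i,X_j}-\alpha_i-\alpha_j\ \ (i\ne j),\qquad A_{ii}=0 .
\end{equation}
This $\alpha$ is the unique choice for which $A\one=0$. Hence $A$ is translation invariant and $A=PAP$.

\noindent{\bf Algorithm 1} (with parameter $k$, and $\ell=20k$).
\begin{enumerate}
\item Compute $U$ and $A$ from~\eqref{eq:U} and~\eqref{eq:A}.
\item For $m=1,\dots,n$, let $\widehat Z_m$ solve
\[
\text{maximize }\ip{A,Z}\quad\text{subject to}\quad Z\succeq0,\ \ \diag(Z)\preceq I_{\bar n},\ \ \tr Z\le m .
\]
\item For each $m$ and each $a\in U$, sort the entries of $A\widehat Z_mPe_a$. Let $J$ be the top $\ell$ indices and $J'$ the bottom $\ell$, and form the candidate $z=\one_J-\one_{J'}$. Let $\hat z$ be the candidate with the largest $z^TAz$.
\item If $\hat z^TA\hat z<\Delta^2\ell^2/2$, return $U$. Otherwise split $U$ according to whether $(A\hat z)_i$ exceeds the average of $A\hat z$ over the support of $\hat z$, and return the larger part.
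\end{enumerate}
Here and below, an algorithm returns the empty set if one of its steps is undefined.

\begin{proposition}\label{prop:sdp}
Let $k$ be admissible with $k\ge C_3n/s$. It is likely that Algorithm 1 returns a set $\hC_1\subset U_2$ with $\err(\hC_1)\le20k$, and that $\hC_1=\CC_1$ in case $U=\CC_1$.
\end{proposition}

The following observation explains why we return the larger part.

\begin{fact}\label{fact:larger}
Let $\CC_1\subset U'\subset[n]$. Suppose $U'$ is split into $Q$ and $Q'$ with $|Q\triangle\CC_1|\le h$. Then the larger of $Q,Q'$ has at most $3h$ errors.
\end{fact}

\begin{proof}
Only the case $|Q'|\ge|Q|$ needs an argument. Since $|Q'\triangle(U'\cap\CC_2)|\le h$, we have $|U'\cap\CC_2|+h\ge n_1-h\ge n_2-h$. So $|\CC_2\setminus U'|\le2h$ and $|Q'\triangle\CC_2|\le3h$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sdp}}

We work on the events of Lemmas~\ref{lem:basic}--\ref{lem:cut}. Let $N=U\cap\CC_2$ and $M=|N|$.

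\noindent{\bf Decomposition.}
By~\eqref{eq:F} and~\eqref{eq:A},
\begin{equation}\label{eq:dec}
A=P(\Delta_0^2yy^T+E)P,\qquad E=F_{U\times U}+\diag(2\alpha-\Delta_0^2y).
\end{equation}
Write $E=E_1+E_2$, where $E_2$ agrees with $F$ on $N\times N$ and is zero elsewhere. Lemma~\ref{lem:basic}(b) gives $|r_i|\lesssim n\Delta^2+n\tau\rho$. Hence $|\alpha_i|\lesssim\Delta^2+\nu\sqrt\kappa$. With Lemma~\ref{lem:basic}(c), we get
\[
\twonorm{E_1}\le C(\Delta^2+n\Delta^2/s)\le\ve k\Delta^2,
\]
provided that $C_3$ and $n_0$ are large.

For $m\ge k$, call a vector $v$ \emph{$m$-flat} if $\norm{v}_\infty\le1$, $\twonorm{v}^2\le m$, and $v$ has at most $m$ nonzero entries in $N$. The last display and Lemma~\ref{lem:cut} show that
\begin{equation}\label{eq:flat}
|u^TEv|\le17\ve\Delta^2mm'\qquad\text{if $u$ is $m'$-flat and $v$ is $m$-flat.}
\end{equation}
Take for $u$ the indicator of $k$ entries of $Ev$ of the same sign. It follows that
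\begin{equation}\label{eq:few}
|(Ev)_i|\le17\ve\Delta^2m\quad\text{for all but $2k$ indices $i$, if $v$ is $m$-flat.}
\end{equation}
Each candidate $z$ is $2\ell$-flat and satisfies $Pz=z$. Writing $\phi(z)=\ip{y,z}/\ell$, we obtain
\begin{equation}\label{eq:val}
|z^TAz-\Delta_0^2\ell^2\phi(z)^2|\le68\ve\Delta^2\ell^2 .
\end{equation}

\noindent{\bf If $M\ge\ell$, some candidate has $\phi(z)\ge0.8$.}
Take $m=M$. If $Z$ is feasible, then $PZP$ is positive semidefinite, with trace at most $M$ and diagonal entries at most $4$. Grothendieck's inequality states that $|\ip{B,Z'}|\le K_G\norm{B}_{\infty\to1}$ whenever $Z'\succeq0$ and $\diag(Z')\preceq I$, where $K_G<2$; see~\cite{GV16}. Therefore
\[
|\ip{E,PZP}|\le M\twonorm{E_1}+8\norm{E_2}_{\infty\to1}\le129\ve\Delta^2M^2 .
\]
The matrix $yy^T$ is feasible, and $y^TPy\ge M/2$ because $M\le n_1$. Comparing it with the optimum, we see that $\widetilde Z=P\widehat Z_MP$ satisfies
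\[
y^T\widetilde Zy\ge(1/4-258\ve)M^2\ge M^2/5 .
\]
The final bound still holds if the SDP is solved with an additive error of $\ve\Delta^2$.

Hence there is an $a\in N$ for which $v=\widetilde Ze_a$ has $\ip{y,v}\ge M/5$. We have $\norm{v}_\infty\le4$ and $\twonorm{v}^2\le\widetilde Z_{aa}\tr\widetilde Z\le4M$, so $v/4$ is $M$-flat. By~\eqref{eq:dec}, the vector $A\widehat Z_MPe_a=Av$ equals $\Delta_0^2\ip{y,v}y+Ev$ plus a constant vector. By~\eqref{eq:few}, $|(Ev)_i|\le68\ve\Delta^2M$ outside $2k$ exceptional indices. Since $136\ve<1/5$, every other noisy index is ranked above every other quiet index. Both groups have at least $\ell$ members. So $J$ contains at least $\ell-2k=0.9\ell$ noisy indices, and $J'$ contains at least $0.9\ell$ quiet ones. This proves the claim.

\noindent{\bf Rounding.}
Suppose $\hat z^TA\hat z<\Delta^2\ell^2/2$. Then $M<\ell$, by the claim and~\eqref{eq:val}, so $U$ has fewer than $20k$ errors. By~\eqref{eq:val}, this case occurs whenever $U=\CC_1$.

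Otherwise~\eqref{eq:val} gives $|\phi(\hat z)|\ge1/3$. The fraction $f$ of noisy indices in the support of $\hat z$ then lies in $[1/6,5/6]$. Consider $(A\hat z)_i$ minus the average of $A\hat z$ over that support. By~\eqref{eq:dec}--\eqref{eq:few}, for all but $2k$ indices this is within $68\ve\Delta^2\ell$ of
\[
\Delta_0^2\,\ell\,\phi(\hat z)\,(y_i-f).
\]
The displayed quantity has absolute value at least $\Delta^2\ell/18>68\ve\Delta^2\ell$, and its sign separates the two populations. So the split is wrong on at most $2k$ indices. Fact~\ref{fact:larger} gives at most $6k$ errors. \qed

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{Exhaustive search}

A \emph{quadruple} consists of four disjoint sets $I,I',J,J'$ of size $k$. List each in increasing order, and define the $k\times k$ matrix
\[
\Psi_{qr}=\ip{X_{i_q}-X_{i'_q},\,X_{j_r}-X_{j'_r}}.
\]
Call a set \emph{calm} if every quadruple inside it satisfies
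\[
\fnorm{\Psi}\le C_4k\nu\qquad\text{and}\qquad|\one^T\Psi\one|\le k^2\Delta^2/2 .
\]
Let $u=\one_I-\one_{I'}$ and $v=\one_J-\one_{J'}$. Then~\eqref{eq:F} gives $\one^T\Psi\one=\Delta_0^2\ip{u,y}\ip{v,y}+u^TFv$.

\begin{lemma}\label{lem:calm}
Let $k$ be admissible with $ks^2\ge C_5nL$. The following are likely.
\begin{enumerate}
\item[(a)] Every quadruple in $\CC_1$ has $\fnorm{\Psi}\le C_4k\nu$.
\item[(b)] Every quadruple in $T_3$ with $\fnorm{\Psi}\le C_4k\nu$ has $|u^TFv|\le k^2\Delta^2/4$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:calm}
For $k$ as in Lemma~\ref{lem:calm}, it is likely that every largest calm subset $Q$ of $U_2$ has $\err(Q)\le4k$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:calm}, $\CC_1$ is calm. So $|Q|\ge n_1\ge n_2$. Suppose $Q$ contained $2k$ members of each population. Taking $I,J$ noisy and $I',J'$ quiet would give $\one^T\Psi\one\ge3k^2\Delta^2/4$, which is impossible. Hence $|Q\setminus\CC_g|<2k$ for some $g$. Since $|Q|\ge n_g$, also $|\CC_g\setminus Q|<2k$.
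\end{proof}

\subsection{Refinement}

The individuals removed by the screens are now used to estimate the noisy center.

\noindent{\bf Algorithm 2.}
Start from a set $\hC_1\subset U_2$, with complement $\hC_2$ in $[n]$. Repeat the following $\lceil\log_2n\rceil$ times.
\begin{enumerate}
\item For $i\in U_2$, let $t_i$ be the average of $\ip{X_i-X_a,X_j-X_{a'}}$ over distinct $a,a'\in\hC_1\setminus\{i\}$ and $j\in\hC_2\setminus\{i\}$.
\item Split $U_2$ according to whether $t_i>\Delta^2/2$, and let $\hC_1$ be the larger part.
\end{enumerate}

\begin{proposition}\label{prop:refine}
There is a constant $\ve_1\le w/4$ with the following property. Suppose $s_*^2:=n\Delta^4/\omega(T_3)^2\ge C$. Then there is a random variable $B_0$ with $\E B_0\le Cne^{-cs_*^2}$ such that, on the event of Lemma~\ref{lem:basic}, Algorithm 2 turns every starting set with at most $\ve_1n$ errors into one with at most $6B_0$ errors.
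\end{proposition}

\begin{proof}
Let $h=\one_{\hC_1}-\one_{\CC_g}$, where $g$ is chosen so that $\twonorm{h}^2=\err(\hC_1)\le\ve_1n$. Both sets used in the average have size at least $wn/2$. By~\eqref{eq:F}, $t_i$ is the average of
\[
\Delta_0^2(y_i-y_a)(y_j-y_{a'})+(F_{aa'}-F_{aj})+(F_{ij}-F_{ia'}).
\]
The first term equals $\Delta_0^2\,1_{\{i\notin\CC_g\}}$ for all but a fraction $O(\ve_1)$ of the triples. For small $\ve_1$, its average is within $\Delta^2/8$ of that value.

Every entry of $F$ above has its first index in $T_3$, and $\twonorm{F_{T_3\times[n]}}\le Cn\Delta^2/s_*$. So the average of the second term is at most $C\Delta^2/s_*\le\Delta^2/8$ in absolute value. Thus $i$ falls on the wrong side only if one of
\[
|(F\one_{\CC_1})_i|,\qquad|(F\one_{\CC_2})_i|,\qquad|(Fh)_i|
\]
is at least $wn\Delta^2/32$.

Let $B_0$ count the $i\in T_3$ for which one of the first two is this large. The operator norm bound gives $B_0\le Cn/s_*^2$. It also shows that the third is this large for at most $C\twonorm{h}^2/s_*^2$ indices. By Fact~\ref{fact:larger}, the next set has at most $3B_0+\twonorm{h}^2/2\le\ve_1n$ errors. After the last round there are fewer than $6B_0+1$.

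Finally, apply~\eqref{eq:quad} and~\eqref{eq:lin} below with $u=e_i$, $v=\one_{\CC_1}$ or $\one_{\CC_2}$, and $t=cs_*^2\le c\Delta^2/\tau^2$. They bound $|u^TFv|$ by
\[
C\big(\sqrt{tn}\,\omega(T_3)+t\tau^2\sqrt n+\sqrt t\,n\Delta\tau\big)<wn\Delta^2/32
\]
with probability at least $1-4e^{-t}$. This gives the bound on $\E B_0$.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:minimax},~\ref{thm:poly} and~\ref{thm:hom}}

All three bounds are trivial unless $s$ and $\Delta/\tau$ exceed a large constant, which we now assume. Then Proposition~\ref{prop:sdp} applies to $k_0=\lfloor\ve_1n/20\rfloor$, and it provides a starting set for Algorithm 2.

\noindent{\bf Theorems~\ref{thm:minimax} and~\ref{thm:poly}.}
Suppose first that $s^2/\kappa\ge C'\log s^2$, with $C'$ large. We have $s_*^2\ge s^2/(26\kappa)$. So Algorithm 1 with $k_0$, followed by Algorithm 2, has risk at most $Ce^{-c's^2/\kappa}+\epsilon_n$. Since $e^{-c's^2/\kappa}\le s^{-2}$, both bounds follow.

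Suppose next that $s^2/\kappa<C'\log s^2$. Then (A) gives $s^2\le\sqrt n$. Also $e^{-cs^2/\kappa}\ge1/s\gtrsim\delta_s$ if $c\le1/(2C')$. It therefore suffices to obtain risk $C(\theta+e^{-c\Delta^2/\tau^2})+\epsilon_n$, with $\theta=\delta_s$ and $\theta=1/s$ respectively. Take
\[
k=\big\lceil n\big(C''\theta+e^{1-c_1\Delta^2/\tau^2}\big)\big\rceil
\]
with $C''$ large. This $k$ is admissible, and $L\le\log s^2$. Apply Proposition~\ref{prop:calm} when $\theta=\delta_s$, and Proposition~\ref{prop:sdp} when $\theta=1/s$. \qed

\noindent{\bf Theorem~\ref{thm:hom}.}
Let $\omega_0^2=\nu^2+n\Delta^2\tau^2+\Delta^4$, so that $n\Delta^4/\omega_0^2\asymp s_0^2\wedge n$. Run Algorithm 1 with $k_0$. Follow it by Algorithm 2 if and only if
\begin{equation}\label{eq:check}
U_4=[n]\qquad\text{and}\qquad D_{k_0}(i,a)\le C_6n\omega_0^2\quad\text{for all }i\ne a .
\end{equation}
We argue on the likely events above. In $\cP_0$, all noisy individuals have the same $V_i$, and all noisy pairs have the same value $\Gamma_0$ of $\Gamma_{ij}$.

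Suppose $U$ contains a noisy individual. It lies in $T^*$, so $T_3=[n]$ and $\Gamma_0\lesssim\nu^2$. Thus $U_4=[n]$ and $\omega(T_3)\lesssim\omega_0$. Taking $t=0$ in the definition of $D_{k_0}$ gives
\[
D_{k_0}(i,a)\lesssim n\Delta^4+\twonorm{F}^2\lesssim n\omega_0^2 .
\]
So~\eqref{eq:check} holds when $C_6$ is large. Consequently, if~\eqref{eq:check} fails, then $U=\CC_1$ and the output is exact.

If~\eqref{eq:check} holds, then $T_5=U_4=[n]$. Lemma~\ref{lem:screen}(b) gives $\Gamma_0\lesssim\omega_0^2$, and all other $\Gamma_{ij}$ are at most $25\nu^2$. So this case arises only for models with $\omega(T_3)\le C\omega_0$. For those models, Proposition~\ref{prop:refine} applies with $s_*^2\gtrsim s_0^2\wedge n$. \qed

\section{Proofs of the lower bounds}\label{sec:lower}

All our priors have the same labels. We fix $\lceil n/2\rceil$ quiet and $\lceil n/3\rceil$ noisy individuals. The rest are \emph{free}; their number is between $n/7$ and $n/6$. Each free individual is noisy with probability $\eta\le1/2$, independently.

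Given an estimator, we replace $\hC_1$ by its complement if necessary, so that it is right on at least half of the fixed individuals. The other orientation then has at least $5n/12$ mistakes. Hence $\err(\hC_1)$ is at least the number of mistakes on the free individuals. The Bayes risk is therefore at least $1/7$ of the Bayes error for the label of one free individual, which we call individual $1$.

\noindent{\bf The prior $\pi_\eta$.}
Rescale so that $\sigma=1$. Let $\mu^{(1)}=0$ and $\mu^{(2)}=\mu\sim N(0,2\gamma I_p)$. The noise is Gaussian, with $H_i=\tau I_p$ for the fixed noisy individuals and $H_i=I_p$ for everyone else. We use $\pi_\eta$ only when $\Delta\ge\tau$ and $p\ge n\Delta^2$. In that case,
\begin{equation}\label{eq:prior}
p(2\gamma)^2\le8s^2/n,\qquad p\ge n(1\vee s^2),\qquad \pi_\eta(\cP)\ge1-2e^{-p/16}.
\end{equation}
The last inequality is the Chernoff bound for the event $\chi^2_p/p\notin[1/2,2]$.

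\subsection{Lower bounds in Theorems~\ref{thm:minimax} and~\ref{thm:hom}}

\noindent{\bf The first term.}
Let $\eta=1/2$ and $r=\lceil\Delta^2/\tau^2\rceil$. Quiet individuals have $X_i=0$. Noisy ones have center $\Delta e_1$, matrix $H_i=(\Delta/r)e_1\one_r^T$, and independent signs as the coordinates of $W_i$. Then $\twonorm{H_i}\le\tau$, and a noisy $X_i$ equals $0$ with probability $2^{-r}$. So
\begin{equation}\label{eq:first}
\cR(\cP)\ge\cR(\cP_0)\ge2^{-r}/14\ge c\,e^{-\Delta^2/\tau^2}.
\end{equation}
This proves the lower bound of Theorem~\ref{thm:minimax} if $\Delta<\tau$. It also does so if $\sigma^2p<n\Delta^2$, because then $s^2/\kappa\ge\Delta^2/(2\tau^2)$.

\noindent{\bf The second term.}
In the remaining case we use $\pi_\eta$, and we reveal all labels except $y_1$. Given these labels and the other rows, $\mu$ has law $N(\hat\mu,\beta I_p)$, where
\[
\beta=\frac{2\gamma}{1+2\gamma\Pi},\qquad \Pi=\sum_{j\in\CC_2\setminus\{1\}}\twonorm{H_j}^{-2},\qquad\E\Pi\le n\eta+n/\kappa .
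\]
Thus $\E\twonorm{\hat\mu}^2=p\,\E(2\gamma-\beta)\le p(2\gamma)^2\,\E\Pi$. The conditional law of $X_1$ is $N(0,I_p)$ if $y_1=0$, and $N(\hat\mu,(1+\beta)I_p)$ if $y_1=1$. Let $\PP_0$ and $\PP_1$ be the two joint laws of everything observed. By~\eqref{eq:prior},
\[
K:={\rm KL}(\PP_1\|\PP_0)\le\tfrac12\E\twonorm{\hat\mu}^2+\tfrac14p(2\gamma)^2\le4s^2\eta+6s^2/\kappa .
\]

Let $\mathcal A$ be the event that a given test declares $y_1=1$. Data processing gives $K\ge\PP_1(\mathcal A)\log(1/\PP_0(\mathcal A))-\log2$. So either $\PP_1(\mathcal A)<1/2$ or $\PP_0(\mathcal A)\ge e^{-2K}/4$. The Bayes error is therefore at least $(\eta\wedge e^{-2K})/8$. Choose $\eta=\delta_s/16$. Then
\[
e^{-2K}\ge(e+s^2)^{-1/2}e^{-12s^2/\kappa}\ge(e+s^2)^{-3/4}\wedge e^{-36s^2/\kappa}\ge\eta\wedge e^{-36s^2/\kappa}.
\]
The middle step bounds a weighted geometric mean by a minimum. It follows that
\[
\cR(\cP)\ge c\big(\delta_s\wedge e^{-36s^2/\kappa}\big)-2e^{-p/16}.
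\]
Since $p\ge n(1\vee s^2)$, the last term is negligible for $n\ge n_0$. Together with~\eqref{eq:first}, this completes the proof of Theorem~\ref{thm:minimax}.

If $\tau$ is replaced by $\sigma$, both priors give the noisy population a single covariance. Hence $\cR(\cP_0)\ge c(\delta_s\wedge e^{-Cs^2})\ge ce^{-Cs^2}$. Since $s_0^2\asymp s^2\wedge(\Delta^2/\tau^2)$, this and~\eqref{eq:first} complete the proof of Theorem~\ref{thm:hom}. \qed

\subsection{Proof of Corollary~\ref{cor:size}}

We have $\Phi_a(\delta_s)\to0$ if and only if $\Delta/\tau\to\infty$ and $s\to\infty$, and the same holds for $\Phi_a(1/s)$. With~\eqref{eq:snr}, this gives the first part.

If $\Delta^2\ge C\Delta_*^2$, then $\Delta^2/\tau^2\ge s^2/\kappa\ge C'\log n$. The expected number of errors in Theorem~\ref{thm:poly} then tends to zero. If $\Delta^2\le c\Delta_*^2$, then $s^2/\kappa\le c'\log n$, and so $s^2\le n^{1/3}\log n$. Theorem~\ref{thm:minimax} then gives $\cR(\cP)\ge n^{-1/2}$. \qed

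\subsection{Proof of Theorem~\ref{thm:lowdeg}}

We use the following result of Schramm and Wein~\cite[Theorem 2.2]{SW22}. Let $Y=S+G$, where $G$ has independent standard Gaussian entries and is independent of $(x,S)$, and all moments are finite. Then every polynomial $f$ of degree at most $d$ satisfies
\[
\E(f(Y)-x)^2\ge\E x^2-\sum_{q=0}^d\frac1{q!}\sum_{a_1,\dots,a_q}\cum(x,S_{a_1},\dots,S_{a_q})^2,
\]
where $\cum$ is the joint cumulant and each $a_t$ ranges over the entries of $S$.

The hypotheses force $\sigma^2p\ge n\Delta^2$, since otherwise $s^2\ge\kappa/2$. Use $\pi_\eta$ with $\eta=\zeta/s$. Divide the fixed noisy rows by $\tau$, and take $x=y_1$. Then $S_{il}$ equals $y_i\mu_l$ for a free row, $\kappa^{-1/2}\mu_l$ for a fixed noisy row, and $0$ otherwise. The term $q=0$ equals $\eta^2$.

Consider a sequence of $q\ge1$ entries with nonzero cumulant. Suppose it involves $m$ features and $r$ free rows other than row $1$, and that $q_0$ of its entries are in fixed noisy rows.

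By the symmetry $\mu_l\to-\mu_l$, each feature occurs an even number of times. So $q\ge2m\ge2$. Next, form a bipartite graph on row $1$, the $r$ other free rows and the $m$ features, whose edges are the entries in free rows. A cumulant vanishes if its arguments split into two independent groups. So this graph is connected, and $q-q_0\ge r+m$.

Expand the cumulant in moments. The absolute values of the coefficients sum to at most $(q+1)^{q+1}$. Each product of moments is at most $\eta^{r+1}\kappa^{-q_0/2}(2\gamma q)^{q/2}$ in absolute value. There are at most $n^{r+q_0}p^m(q+1)^{2q}$ sequences with given $(r,m,q_0)$, and at most $(q+1)^3$ such triples. Since $q\ge2$, the $q$th term is at most
\[
(q+1)^{8q}\,\eta^2\max_{r,m,q_0}\ (n\eta^2)^r(n/\kappa)^{q_0}p^m(2\gamma)^q .
\]

Let $\lambda=n(\eta^2\vee\kappa^{-1})$. Then $1\le\lambda\le n\le p$ and $\lambda\le n\zeta^2/s^2$. Using $r+q_0\le q-m$, $m\le q/2$ and~\eqref{eq:prior}, we bound the maximum by
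\[
\max_{m\le q/2}\lambda^{q-m}p^m(2\gamma)^q\le\big(\lambda p(2\gamma)^2\big)^{q/2}\le(8\zeta^2)^{q/2}.
\]
By the choice of $\zeta$, the $q$th term is at most $2^{-q}\eta^2$. Hence $\E(f(X)-y_1)^2\ge\eta-2\eta^2\ge\eta/2$. Summing over the free individuals finishes the proof. \qed

\section{Conclusion}

The two noise levels play different roles. The larger one sets the distance needed between the centers. The smaller one sets the data size for partial recovery, and their product sets the data size for exact recovery. Between the last two thresholds, a polynomial error rate is a property of the problem and not a defect of the global analysis.

Our estimators use $\Delta$, $\sigma$ and $\tau$, and we have not studied adaptation to them. We also leave open the range $\kappa>n^{1/3}$ and the case of a quiet minority. In that case, one must also decide which of the two recovered groups should receive the individuals removed by the screens.

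\appendix

\section{Concentration tools}

Let $W$ have independent coordinates with mean zero, variance one and $\psi_2$ norm at most $C_0$. For a fixed matrix $B$, a fixed vector $h$ and $t>0$, Rudelson and Vershynin~\cite{RV13} prove that
\begin{align}
\PP\big(\big|\twonorm{BW}-\fnorm{B}\big|>t\twonorm{B}\big)&\le2e^{-ct^2},\label{eq:norm}\\
\PP\big(\twonorm{BW+h}<\fnorm{B}/2\big)&\le2\exp\big(-c\fnorm{B}^2/\twonorm{B}^2\big).\label{eq:small}
\end{align}
They also prove the Hanson--Wright inequality: for square $B$, with probability at least $1-2e^{-t}$,
\[
|W^TBW-\tr B|\le C\big(\sqrt t\fnorm{B}+t\twonorm{B}\big).
\]

Fix $u,v\in\R^n$. Let $\sigma_u$ and $\sigma_v$ be the largest values of $\twonorm{H_i}$ on their supports. As in~\cite[Theorem 7.3]{Zhou23}, apply Hanson--Wright to the matrix with off-diagonal blocks $u_iv_jH_i^TH_j$ and zero diagonal blocks. Its operator norm is at most $2\sigma_u\sigma_v\twonorm{u}\twonorm{v}$. So, with probability at least $1-2e^{-t}$,
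\begin{equation}\label{eq:quad}
|u^T\offd(\Z\Z^T)v|\le C\Big(t\sum_{i\ne j}u_i^2v_j^2\Gamma_{ij}\Big)^{1/2}+Ct\,\sigma_u\sigma_v\twonorm{u}\twonorm{v}.
\end{equation}
The $b_i$ are independent and centered, with $\psi_2$ norm $O(\Delta\tau)$. So, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:lin}
|u^T\offd(yb^T+by^T)v|\le C\sqrt t\,\Delta\tau\big(\norm{u}_1\twonorm{v}+\twonorm{u}\norm{v}_1\big).
\end{equation}
We also use that $[n]$ has at most $e^{kL}$ subsets of size at most $k$, and that $k/\kappa\ge n^{1/6}$ for admissible $k$.

\section{Proofs for Section~\ref{sec:sdp}}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Apply~\eqref{eq:norm} with $t=c\sqrt n$ to $B=H_i$ and to $B=[H_i,-H_j]$. Since $\Delta_0\le2\rho/\sqrt n$, it is likely that, for all $i\ne j$,
\[
\big|\twonorm{X_i}-\sqrt{V_i}\big|\le\rho/10,\qquad\big|\twonorm{X_i-X_j}-\sqrt{V_i+V_j}\big|\le\rho/10 .
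\]
This gives $U_r\subset T_{r+1}$. Taking $j$ quiet gives $\CC_1\subset U_2$ and $T_3\subset U_4$.

(b) Fix $S,S'\subset[n]$. Apply~\eqref{eq:quad} with $t=5n$ over $1/4$-nets of the two unit spheres, each of size at most $9^n$. It is then likely that
\[
\twonorm{\offd(\Z\Z^T)_{S\times S'}}\lesssim\Big(n\max_{i\in S,\,j\in S',\,i\ne j}\Gamma_{ij}\Big)^{1/2}+n\max_{i\in S}\twonorm{H_i}\max_{j\in S'}\twonorm{H_j}.
\]
By~\eqref{eq:norm}, it is also likely that $\twonorm{b}\lesssim\sqrt n\Delta\tau$ and $\twonorm{b_{\CC_1}}\lesssim\sqrt n\Delta\sigma$. Take $S=T$ and $S'=[n]$, and use $\twonorm{\offd(yb^T)}\le2\sqrt n\twonorm{b}$.

(c) For $i\in\CC_1$ and $j\in T_5$ we have $y_i=0$ and $\Gamma_{ij}\le25\nu^2$. The same estimates give
\[
\twonorm{F_{\CC_1\times T_5}}\lesssim\nu\sqrt n+n\sigma\tau+n\sigma\Delta\lesssim\nu\sqrt n .
\]
Finally, by~\eqref{eq:F} and (b),
\[
\twonorm{X_{T_5}}^2\le\max_{i\in T_5}\twonorm{X_i}^2+n\Delta_0^2+C\tau\rho\sqrt n\lesssim\rho^2 .
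\]
This proves the lemma. \qed

In the remaining proofs we often condition on some rows of $X_{T_5}$. We then consider only values for which those rows have operator norm at most $C\rho$. By Lemma~\ref{lem:basic}(c), this discards a single event of probability at most $\epsilon_n$, common to all terms of the union bounds.

\subsection{Proof of Lemma~\ref{lem:screen}}

(a) Fix distinct $i,a\in\CC_1$ and $J\subset T_5\setminus\{i,a\}$ with $|J|\le k$. Condition on $X_J$. Then $X_J(X_i-X_a)=BW$ with $B=X_J[H_i,-H_a]$. We have $\twonorm{B}\lesssim\nu$ and $\fnorm{B}\lesssim\nu\sqrt k$. Apply~\eqref{eq:norm} with deviation $C\sqrt{kL}$, and sum over the at most $n^2e^{kL}$ choices of $(i,a,J)$. Since $U_4\subset T_5$, taking $t=0$ in the definition of $D_k$ proves the claim.

(b) Fix $T$ and distinct $i,a\in T$. Let $J\subset T\setminus\{i,a\}$ be a set of size $k$ that maximizes $\Gamma=\sum_{j\in J}\Gamma_{ij}$. This set is deterministic. Since $\Gamma_{ia}\le25\kappa\nu^2\le25k\nu^2$, it suffices to show that $D_k(i,a)\ge\Gamma/32$ when $\Gamma\ge k\nu^2$.

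Let $x=X_i-X_a$ and $S=\sum_{j\in J}\Sigma_j$. Condition on $X_a$ and apply~\eqref{eq:small} to $B=S^{1/2}H_i$. Here $\fnorm{B}^2=\Gamma$ and $\twonorm{B}^2\le k\tau^4\le\kappa\nu^2$. So $x^TSx\ge\Gamma/4$, except with probability $2e^{-ck/\kappa}$.

Now condition on $X_i$ and $X_a$, and subtract from the vector $(\ip{x,X_j})_{j\in J}$ its average. The result has the form $B'W+h$, with
\[
\fnorm{B'}^2=(1-1/k)\,x^TSx\ge\Gamma/8,\qquad\twonorm{B'}^2\le\tau^2\twonorm{x}^2\lesssim\kappa\nu^2 .
\]
By~\eqref{eq:small}, $\min_t\sum_{j\in J}(\ip{x,X_j}-t)^2\ge\Gamma/32$, except with probability $2e^{-ck/\kappa}$. If $T\subset U_4$, this is a lower bound for $D_k(i,a)$. A union bound over $(T,i,a)$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

First let $I,J\subset T^*$ have size at most $k$. The sum of $\Gamma_{ij}$ over distinct $i\in I$ and $j\in J$ is at most $C_2k^2L\nu^2$. Apply~\eqref{eq:quad} and~\eqref{eq:lin} with $t=3kL$, and sum over the at most $e^{2kL}$ pairs. It is then likely that every such pair satisfies
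\[
|\one_I^TF\one_J|\le Ck^2\Delta^2\Big(\frac{L\sqrt{n/k}}{s}+\frac{L\tau^2}{\Delta^2}+\frac{\sqrt L\,\tau}{\Delta}\Big)\le\ve k^2\Delta^2 .
\]
The last step uses $L\le2\sqrt{n/k}$, with $C_3$ large and $c_1$ small.

For general $I$ and $J$, we may assume by bilinearity that $u$ and $v$ take the values $\pm1$ on these sets. Cut $I$ into at most $2(|I|\vee k)/k$ pieces of size at most $k$, and split each piece by the sign of $u$. Do the same for $J$, and add up the bounds. \qed

\section{Proof of Lemma~\ref{lem:calm}}

There are at most $e^{4kL}$ quadruples. Since $k^2/\kappa\ge kn^{1/6}$, a failure probability of $Ce^{-ck^2/\kappa}$ for each of them is enough for the union bound. Let $Y=X_J-X_{J'}$, with rows $Y_1,\dots,Y_k$. Conditionally on $X_J$ and $X_{J'}$, the entries of $\Psi$ form a vector $BW+h$, where $B$ is block diagonal with blocks $Y[H_{i_q},-H_{i'_q}]$.

(a) For a quadruple in $\CC_1$ we have $h=0$, $\twonorm{B}\lesssim\nu$ and $\fnorm{B}\lesssim k\nu$. Apply~\eqref{eq:norm} with $t=k$.

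(b) For a quadruple in $T_3$, let $\Gamma$ be the sum of $\Gamma_{ij}$ over $i\in I\cup I'$ and $j\in J\cup J'$.

Suppose first that $\Gamma>16C_4^2k^2\nu^2$. Let $S=\sum_{i\in I\cup I'}\Sigma_i$, so that $\fnorm{B}^2=\sum_r\twonorm{S^{1/2}Y_r}^2$. The vector $(S^{1/2}Y_r)_{r\le k}$ has the form $B'W+h'$, with $\fnorm{B'}^2=\Gamma$ and $\twonorm{B'}^2\le4k\tau^4\lesssim\kappa\nu^2$. Also $\twonorm{B}^2\lesssim\tau^2\rho^2=\kappa\nu^2$. Two applications of~\eqref{eq:small} give first $\fnorm{B}^2\ge\Gamma/4$ and then
\[
\fnorm{\Psi}^2\ge\Gamma/16>C_4^2k^2\nu^2,
\]
except with probability $4e^{-ck^2/\kappa}$. So it is likely that no such quadruple meets the hypothesis of (b).

For the other quadruples, apply~\eqref{eq:quad} and~\eqref{eq:lin} with $t=5kL$. It is likely that all of them satisfy
\[
|u^TFv|\le Ck^2\Delta^2\Big(\sqrt{\frac{nL}{ks^2}}+\frac{L\tau^2}{\Delta^2}+\frac{\sqrt L\,\tau}{\Delta}\Big)\le\frac{k^2\Delta^2}{4},
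\]
provided that $C_5$ is large and $c_1$ is small. \qed

\end{document}
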